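# Critical dimensions for parallel marginalization Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel marginalization exchanges configurations between a Markov chain and coarser chains that sample approximate marginals. This paper determines how accurate those marginals must be when the target is a $\Phi^4$ field of spectral dimension $3\le D<4$. If each level carries the same model with a lower cutoff, the swap rate tends to one for $D<16/5$, stays away from zero and one at $D=16/5$, and decays faster than any power of the cutoff for $D>16/5$. Keeping $k$ orders of the renormalized Hamiltonian moves the transition to $4-4/(2k+3)$, and no polynomial Hamiltonian of the same degree moves it further. The results hold at every positive coupling.

## 1. Introduction

A Markov chain on a fine discretization can be accelerated by letting it trade configurations with chains on coarser ones. In Weare's parallel marginalization [19], the coarse chain samples an approximation $q$ to a marginal $\bar\pi$ of the fine density. The chains swap the values $x,y$ of their common variables, and the other fine variables are redrawn from their conditional law. The move is accepted with probability $\min\{1,\bar\pi(y)q(x)/(\bar\pi(x)q(y))\}$. With $\|\cdot\|$ denoting total variation distance, the swap rate at equilibrium is

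$$a(\bar\pi,q)=1-\|\bar\pi\otimes q-q\otimes\bar\pi\|\le 1-\|\bar\pi-q\|. \tag{1}$$

No reversible implementation of the swap has a higher rate, because the flux of accepted pairs is symmetric and bounded by $\bar\pi\otimes q$.

The accuracy required of $q$ is left open in [19]. In the examples there, $q$ is the original model on a coarser mesh, and the swap rates rise as the mesh is refined. Where they are too low, the suggested remedy is to expand the renormalized Hamiltonian $-\log\bar\pi$ in basis functions, as done by Chorin [10] and Stinis [18]. Those examples are diffusion paths, which need no infinite renormalization. For a target that does, how much of the renormalized Hamiltonian must be kept?

The question is answered here for the fractional $\Phi^4$ model on a torus, with spectral dimension $3\le D<4$. The answer is governed by the numbers

$$D_k=4-\frac4{2k+3}=\frac{16}5,\ \frac{24}7,\ \frac{32}9,\ \dots\qquad(k=1,2,3,\dots).$$

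Suppose that $k$ orders in the coupling are kept. This gives a Hamiltonian of degree $2k+2$, and $k=1$ is the recipe of [19].

- The swap rate tends to one if $D<D_k$, stays away from zero and one if $D=D_k$, and decays faster than any power if $D>D_k$. The rejection rate is found up to a factor $1+o(1)$ (Proposition 6).
- If $D>D_k$, the rate tends to zero for every polynomial Hamiltonian of degree at most $2k+3$, however its coefficients are chosen (Proposition 7).

For $D=3$, Barashkov and Gubinelli [2, 3] construct the measure using a similar decomposition into scales. They show that it is singular with respect to the Gaussian field, and that the cutoff densities relative to a shifted measure converge weakly along subsequences. Hairer, Kusuoka and Nagoji [13] locate the onset of singularity, which in the present notation is $D_0=8/3$. The whole range $D<4$ has been reached by stochastic quantization [11] (see also [9]), and values near 4 by renormalization group methods [1, 7]. These works do not compare a marginal with a coarser model on all variables up to the cutoff, as a swap does. Multilevel samplers with learned densities have been studied numerically, for example in [17]. I have not found the thresholds $D_k$, $k\ge1$, in the literature.

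Several ideas below are borrowed. The inductive bounds on perturbation theory follow Polchinski [16]. Expanding to finite order on small fields, and using positivity on large ones, is the strategy of Benfatto et al. [4]. It is carried out here by convexity and a comparison of gradients, without a cluster expansion. The integration by parts that produces cumulants is that of Nourdin and Peccati [15]. Improved coarse actions [14] and error function formulas for acceptance rates [12] are familiar in lattice field theory.

The approximate marginals are defined in the next section and compared with the true ones in Section 3. The swap rates are computed in Section 4.

## 2. The approximate marginals

Fix an integer $1\le d\le4$, an exponent $d/6\le\alpha<d/4$, a coupling $\lambda>0$, a real number $m$, and an integer $k\ge1$. Put

$$\epsilon=d-4\alpha\in(0,d/3],\qquad D=\frac{2d}{d-2\alpha}\in[3,4).$$

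Then $d/2-(k+1)\epsilon$ has the sign of $D-D_k$. Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$, with normalized Lebesgue measure. The letters $J,K,N,M$ denote powers of two.

Let $\chi$ be smooth, equal to 1 on $[0,1]$, strictly decreasing on $[1,2]$, and zero beyond. Define covariances by

$$\hat G_K(p)=\chi(|p|/K)(1+|p|^2)^{\alpha-d/2},\qquad \Gamma_1=G_1,\qquad\Gamma_K=G_K-G_{K/2}.$$

Under $\mathbf P$, let $\xi_K$ be independent centered Gaussian fields with covariances $\Gamma_K$, and let $\phi_K=\sum_{J\le K}\xi_J$. The field $\phi_K$ lies in the space $E_K$ of real trigonometric polynomials with frequencies $|p|\le2K$.

The variables at level $N$ are $(\xi_1,\xi_2,\xi_4,\dots,\xi_N)$, which amount to $O(N^d)$ real numbers. Marginalization removes the last component. A Hamiltonian $S$ at level $N$ defines the law proportional to $e^{-S(\phi_N)}d\mathbf P$.

Fix an integer $n$ with $(n-k)\epsilon\ge d+2$, and then a sufficiently small $\delta>0$. Set

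$$r_K=K^{\alpha+\delta},\qquad\eta_K=K^{-1-(k+1)\epsilon}.$$

Constants, including those implied by $\lesssim$, never depend on the levels. In an exponent $C\delta$, the constant does not depend on $\delta$. The symbol $\lessapprox$ also allows a power of $\log 2K$, where $K$ is the level of the quantity being estimated. Poisson summation gives

$$|\Gamma_K(x)|\lesssim K^{2\alpha}(1+K|x|)^{-d-3}. \tag{2}$$

### 2.1. Polynomials

Until Section 4.1, a polynomial is a functional of bounded degree on $C(\mathbb T)$ of the form

$$F(\phi)=F(0)+\sum_{\ell=2,4,\dots}\int\phi(x_1)\cdots\phi(x_\ell)\,F_\ell(dx),$$

where the $F_\ell$ are finite, symmetric, translation invariant signed measures. Let

$$\|F\|_K=\sum_{\ell\ge2}K^{\ell\alpha}\int(1+K\operatorname{diam}x)^2\,|F_\ell|(dx).$$

Each one-point marginal of $|F_\ell|$ is a multiple of Lebesgue measure. Hence, if $\|\phi\|_\infty\le uK^\alpha$ with $u\ge1$,

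$$|F(\phi)-F(0)|+K^\alpha\|\nabla F(\phi)\|_\infty+K^{2\alpha}\|\nabla^2F(\phi)\|_{L^2\to L^2}\lesssim u^{\deg F}\|F\|_K. \tag{3}$$

Write the quadratic part of $F$ as $\langle\phi,\sigma*\phi\rangle$, with $\sigma$ even. Let $R_KF$ be obtained by replacing $\sigma$ with

$$\hat\sigma(0)\delta_0+(\sigma-\hat\sigma(0)\delta_0)*\zeta_K,\qquad\hat\zeta_K(p)=\chi(|p|/2K).$$

The change in $\sigma$ annihilates $E_K$, so $R_KF=F$ on $E_K$. For $K\le J$ define

$$P_{K,J}F=R_K\,\mathbf EF(\cdot+\phi_J-\phi_K),\qquad \mu_J(F)=\tfrac12\partial_t^2\,\mathbf EF(t+\phi_J)\big|_{t=0}.$$

The number $\mu_J(F)$ will be called the mass of $F$. It satisfies $|\mu_J(F)|\lesssim J^{-2\alpha}\|F\|_J$ and $\mu_K(P_{K,J}F)=\mu_J(F)$. Since $\hat\zeta_K\hat\zeta_{2K}=\hat\zeta_K$, one also has $P_{K,2K}P_{2K,J}=P_{K,J}$.

**Proposition 1.** *Let $B(\phi)$ be the joint cumulant of $F_1(\phi+\xi_{2K}),\dots,F_b(\phi+\xi_{2K})$, for polynomials $F_1,\dots,F_b$ and $b\ge2$. Then*

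$$|B(0)|+\|B\|_K\lesssim K^{-(b-1)d}\prod_i\|F_i\|_K. \tag{4}$$

*For every polynomial $F$ and $K\le J$,*

$$\Big\|P_{K,J}F-\mu_J(F)\int\phi^2\Big\|_K\lesssim(K/J)^{4\alpha}\|F\|_J, \tag{5}$$

$$\operatorname{Var}F(\phi_J)\lesssim\mu_J(F)^2+J^{-d}\|F\|_J^2. \tag{6}$$

*Proof.* By Wick's formula, $B$ is a finite sum over connected graphs with vertices $F_i$ and lines $\Gamma_{2K}$. Choose a spanning tree and bound every other line by $CK^{2\alpha}$. The diameter of the graph is at most the sum of the diameters of its vertices and the lengths of its tree lines. Now integrate from the leaves, using translation invariance. By (2), each tree line with its weight contributes at most $CK^{2\alpha-d}$. This proves (4).

Gaussian averaging increases $\|F\|_J$ by at most a constant factor. In passing from $\|\cdot\|_J$ to $\|\cdot\|_K$, the terms of degree at least four gain $(K/J)^{4\alpha}$. For the quadratic term,

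$$(\sigma-\hat\sigma(0)\delta_0)*\zeta_K(x)=\tfrac12\int[\zeta_K(x+z)+\zeta_K(x-z)-2\zeta_K(x)]\,\sigma(dz).$$

The bracket has $L^1$ norm $O(K^2|z|^2)$ with respect to the weight $(1+K|x|)^2$. This term therefore gains $(K/J)^{2\alpha+2}$, which suffices because $\alpha\le1$.

Thus $P_{K,J}F=c\int\phi^2+\tilde F$, where $\tilde F$ obeys the bound in (5). Taking masses gives $|c-\mu_J(F)|\lesssim K^{-2\alpha}\|\tilde F\|_K$, and (5) follows.

Finally, the martingale decomposition of the variance and (4) give

$$\operatorname{Var}F(\phi_J)\lesssim\sum_{K\le J}K^{-d}\|P_{K,J}F\|_K^2.$$

Since $4\alpha<d<8\alpha$, (6) follows from (5). ∎

### 2.2. Expansion of the renormalized Hamiltonian

The *flow* of a formal series $V_N=\sum_{j\ge1}\lambda^jV_{N,j}$ is defined for $K<N$ by the identity of formal series

$$V_K=-R_K\log\mathbf E\exp\big(-V_{2K}(\cdot+\xi_{2K})\big).$$

Its coefficients satisfy

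$$V_{K,j}=P_{K,N}V_{N,j}+\sum_{K\le J<N}P_{K,J}B_{J,j}. \tag{7}$$

Here $B_{J,j}$ is a sum of joint cumulants of $b\ge2$ coefficients of $V_{2J}$ whose orders add up to $j$, each with weight $(-1)^{b-1}/b!$.

Let $j_*=\lfloor(d-2\alpha)/\epsilon\rfloor\ge2$. Call the series *tuned* if $\mu_1(V_{1,2})=m$ and $\mu_1(V_{1,j})=0$ for $2<j\le j_*$. Adding $c\lambda^j\int\phi^2$ to $V_N$ adds $c$ to the mass of order $j$ and leaves lower orders unchanged. So there is exactly one tuned Hamiltonian of the form

$$S_N(\phi)=\lambda\int(\phi^4-6v_N\phi^2+3v_N^2)+\sum_{j=2}^{j_*}\lambda^jm_{N,j}\int\phi^2,\qquad v_N=G_N(0).$$

This is the renormalized $\Phi^4$ model with cutoff $N$. The case $d=3$, $\alpha=1/2$ is $\Phi^4_3$.

The target $\pi_M$ is the law defined by $S_M$. Write $V^M_{N,j}$ for the coefficients of its flow. At level $N\le M$ take

$$S_N^{(k)}=\sum_{j\le k}\lambda^jV^M_{N,j}+\Big(\lambda^{k+1}\mu_N(V^M_{N,k+1})+\sum_{j=k+2}^{j_*}\lambda^jm'_{N,j}\Big)\int\phi^2. \tag{8}$$

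By (7), the flow of (8) has the same masses as that of $S_M$ through order $k+1$. The $m'_{N,j}$ are chosen to complete the tuning. In particular, $S^{(k)}_M=S_M$ and $S_N^{(1)}=S_N$.

Let $\pi_N$ be the law defined by (8). When $k\ge2$ and $N<M$, it is restricted to $\|\phi_N\|_\infty\le r_N$ so that it can be normalized. By induction, terms of order $j$ have degree at most $2j+2$.

**Proposition 2.** *The flow of $S_N^{(k)}$ satisfies, for each $j$,*

$$\|V_{K,j}\|_K\lessapprox K^{d-j\epsilon}. \tag{9}$$

*No logarithm is needed unless $(d-2\alpha)/\epsilon$ is an integer. Suppose also that $A$ is a polynomial with*

$$\|A\|_N\lessapprox N^{d/2},\qquad|\mu_N(A)|\lessapprox N^{-\epsilon/2}. \tag{10}$$

*Then for $i\ge1$, the coefficients of $\theta^i\lambda^j$ in the flow of $S^{(k)}_N+\theta A$ satisfy*

$$\|V_{K,ij}\|_K+\|B_{K,ij}\|_K+|B_{K,ij}(0)|\lessapprox K^{d-id/2-j\epsilon}(K/N)^{\epsilon/4}. \tag{11}$$

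*Proof.* The first order term is the Wick ordered quartic at every level, so (9) holds for $j=1$. Treat $S_M$ first and then (8), each by induction on $j$. The two flows agree through order $k$, so in both cases it may be assumed that $V_{N,j}$ is a multiple of $\int\phi^2$.

By (4), $\|B_{J,j}\|_J\lessapprox J^{d-j\epsilon}$. By (5) and (7),

$$\Big\|V_{K,j}-\mu_K(V_{K,j})\int\phi^2\Big\|_K\lessapprox\sum_{J\ge K}(K/J)^{d-\epsilon}J^{d-j\epsilon}\lesssim K^{d-j\epsilon}.$$

Between levels $J$ and $2J$ the mass changes by $\lessapprox J^{e_j}$, where $e_j=d-2\alpha-j\epsilon$. If $e_j\ge0$, sum these changes upward from level 1, where the mass is fixed by tuning. If $e_j<0$, sum downward from level $N$. The mass there is zero or, for $j=k+1$, is bounded by the case of $S_M$. Either way $|\mu_K(V_{K,j})|\lessapprox K^{e_j}$, which proves (9). A logarithm first appears only when some $e_j=0$.

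For $(i,j)=(1,0)$, use (5), (10) and $d/2-\epsilon\ge\epsilon/2$ to get

$$\|P_{K,N}A\|_K\lesssim K^{d/2}(K/N)^{\epsilon/2}(\log2N)^C.$$

This implies (11). For the other pairs use induction on $i+j$. The bound on $B_{K,ij}$ follows from (4). By (5), $\|P_{K,J}B\|_K\lesssim(K/J)^{2\alpha}\|B\|_J$. For these pairs,

$$d-id/2-j\epsilon+\epsilon/4\le2\alpha-\epsilon/4,$$

so the resulting sum in (7) is geometric and dominated by $J=K$. ∎

## 3. Comparison with the true marginals

From now on $V_K$ denotes the sum of the terms with $i+j\le n$ in one of the flows of Proposition 2, evaluated at the given $\lambda$ and at a real $\theta$ with $|\theta|\le K^\delta$. Write $V_K=\lambda\int\phi^4+W_K$. Since $|\theta|K^{-d/2}\le K^{-5\epsilon/4}$, each term of total order $b$ has seminorm $\lessapprox K^{d-b\epsilon}$, and

$$\Big\|W_K+6\lambda v_K\int\phi^2\Big\|_K\lessapprox K^{4\alpha-\epsilon/4}. \tag{12}$$

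Large fields are handled by weakening the quartic to a function of linear growth. Its slope decreases by a fixed factor at each coarser level, and this decrease pays for all large field errors.

Define $f$ by $f(0)=f'(0)=0$ and $f''(x)=12x^2\omega(x)$. Here $\omega$ is smooth and even, takes values in $[0,1]$, equals 1 on $[-1,1]$, and vanishes for $|x|\ge2^{\alpha/3}$. Let $g$ be smooth with bounded derivatives, with $|g|\le2$ and $g(x)=x$ on $[-1,1]$. Put

$$f_K(x)=r_K^4f(x/r_K),\qquad g_K(x)=r_{2K}\,g(x/r_{2K}),$$

$$L_K(\phi)=\lambda\int f_K(\phi)+W_K(g_K\circ\phi).$$

Then $L_K=V_K$ when $\|\phi\|_\infty\le r_K$, and $L_K\le V_K$ when $\|\phi\|_\infty\le r_{2K}$. By (3), (12) and the chain rule, every $\phi\in C(\mathbb T)$ satisfies

$$\|\nabla L_K(\phi)-\lambda f_K'(\phi)\|_\infty\lesssim K^{-\delta}r_K^3,\qquad\|\nabla^2L_K(\phi)\|_{L^2\to L^2}\lesssim r_K^2. \tag{13}$$

**Proposition 3.** *There is a constant $K_*$ such that, for $K_*\le K<N$ and all $\phi\in E_K$,*

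$$\mathbf Ee^{-L_{2K}(\phi+\xi_{2K})}\le e^{-L_K(\phi)+C\eta_K}. \tag{14}$$

*If moreover $\|\phi\|_\infty\le r_K$, then*

$$\mathbf E\big[e^{-V_{2K}(\phi+\xi_{2K})};\ \|\phi+\xi_{2K}\|_\infty\le r_{2K}\big]=e^{-V_K(\phi)+O(\eta_K)}. \tag{15}$$

*Proof.* Drop the index $2K$ from $\xi,\Gamma,L,V$. Subtracting a constant, assume $V(0)=0$. For $\phi\in C(\mathbb T)$ and $0\le t\le1$, let $Q^t_\phi$ be the law of $\xi$ tilted by $e^{-tL(\phi+\xi)}$. Let $U(\phi)=-\log\mathbf Ee^{-L(\phi+\xi)}$.

*Step 1: the tilted law.* By (2), convolution with $\Gamma$ has norm $O(K^{2\alpha-d})$ on $L^2$ and on $L^\infty$. Take coordinates in which $\xi$ is standard Gaussian. By (13), the Hessian of $L$ in these coordinates is $O(K^{-\epsilon+2\delta})$. For large $K$, therefore, $Q_\phi^t$ has density $e^{-\mathcal H}$ with $\nabla^2\mathcal H\ge\frac12I$.

For such a density the Brascamp–Lieb inequality [6] bounds the variance of a linear function by twice its Gaussian variance. Applied to exponential tilts, it shows that $\xi(x)$ is sub-Gaussian about its mean, with variance parameter $2\Gamma(0)$. Integration by parts gives

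$$Q^t_\phi[\xi]=-t\,\Gamma*Q^t_\phi[\nabla L]=O(K^{\alpha-\epsilon+3\delta}).$$

By Bernstein's inequality, $\|\xi\|_\infty$ is at most twice the maximum of $|\xi|$ on a grid of $O(K^d)$ points. Hence, uniformly in $\phi$ and $t$,

$$Q^t_\phi|\xi(x)|\lesssim K^\alpha,\qquad Q^t_\phi(\|\xi\|_\infty>uK^\alpha)\lesssim K^de^{-cu^2}. \tag{16}$$

*Step 2: small fields.* Let $\|\phi\|_\infty\le\rho:=2^{2\alpha/3}r_K$. Then $L$ and $V$ agree at $\phi+\xi$, as do their gradients, unless $\|\xi\|_\infty\ge cK^{\alpha+\delta}$. By (16), that event contributes $O(K^{-\infty})$, meaning less than any power of $K$, to each expectation below.

Extend $\|\cdot\|_K$ to polynomials in the two fields $\phi,\xi$ by summing over all kernels. With $\mathbf E'$ averaging over an independent Gaussian copy $\xi'$, put

$$w_F=\int_0^1\mathbf E'\,(\nabla_\xi F)\big(\phi,u\xi+\sqrt{1-u^2}\,\xi'\big)\,du,\qquad TF=\langle w_F,\Gamma*\nabla V(\phi+\xi)\rangle.$$

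Mehler's formula gives $F-\mathbf EF=\langle\xi,w_F\rangle-\operatorname{tr}(\Gamma\nabla_\xi w_F)$. Integrating by parts,

$$Q^t_\phi[F]=\mathbf EF-tQ^t_\phi[TF]+O(K^{-\infty}).$$

The proof of (4) gives $\|TF\|_K\lesssim K^{-d}\|V\|_K\|F\|_K\lesssim K^{-\epsilon}\|F\|_K$, and $TF$ has no constant term. Apply the last identity $n$ times in $U=\int_0^1Q^t_\phi[L]\,dt$. By (3),

$$U(\phi)=\sum_{b=0}^{n-1}\frac{(-1)^b}{b+1}\mathbf ET^bV+O\big(K^{d-(n+1)\epsilon+C\delta}\big).$$

The same computation in formal series shows that this sum agrees with $-\log\mathbf Ee^{-V}$ through total order $n$. By multilinearity, its terms of higher order fit in the remainder. The choice of $n$ now gives

$$U(\phi)=V_K'(\phi)+O(\eta_K)\qquad(\|\phi\|_\infty\le\rho), \tag{17}$$

where $V_K'$ is the truncated series before $R_K$ is applied. Since $V'_K=V_K$ on $E_K$, (16) and (17) prove (15).

*Step 3: large fields.* For every $\psi\in C(\mathbb T)$ one has $\nabla U(\psi)=Q^1_\psi[\nabla L(\psi+\xi)]$. Since $|f_{2K}''|\lesssim r_K^2$, (13) and (16) imply

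$$\big\|\nabla(U-L_K)(\psi)-\lambda(f'_{2K}-f'_K)(\psi)\big\|_\infty\lesssim K^{-\delta}r_K^3. \tag{18}$$

Given $\phi\in E_K$, let $\bar\phi=\max(-\rho,\min(\phi,\rho))$ and $h=\phi-\bar\phi$. Where $h\ne0$, the function $\bar\phi+uh$ has the sign of $h$ and modulus at least $\rho$, for $0\le u\le1$. For $x\ge\rho$,

$$f'_{2K}(x)-f'_K(x)\ge4(4^\alpha-2^\alpha)r_K^3.$$

Integrating (18) along this segment gives, for large $K$,

$$(U-L_K)(\phi)\ge(U-L_K)(\bar\phi)+cr_K^3\|h\|_1. \tag{19}$$

The difference $V_K'-V_K$ is a quadratic form whose kernel $\sigma$ has total variation $O(K^{2\alpha})$ and satisfies $\sigma*\phi=0$. Thus

$$|(V'_K-V_K)(\bar\phi)|=|\langle h,\sigma*\bar\phi\rangle|\lesssim K^{-2\delta}r_K^3\|h\|_1.$$

Also $V_K(\bar\phi)\ge L_K(\bar\phi)$. By (17), the right side of (19) is therefore at least $-C\eta_K$ for large $K$. This proves (14). ∎

**Proposition 4.** *For all $K\le N\le M$,*

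$$\pi_N(\|\phi_K\|_\infty>r_K)\le Ce^{-cK^{2\delta}}.$$

*Proof.* Take $\theta=0$. It may be assumed that $N$ is large. The Hamiltonian of $\pi_N$ is then at least $L_N$. This is immediate when $\pi_N$ is restricted to small fields. Otherwise $W_N$ is a constant plus $O(N^{2\alpha})\int\phi^2$, and it follows from $x^4-f_N(x)\ge cx^4$ for $|x|\ge r_{2N}$.

Let $\mathbf Q$ agree with $\mathbf P$ through level $K_*$, and draw each later $\xi_{2J}$ from $Q^1_{\phi_J}$. The errors $\eta_J$ are summable, and $L_{K_*}\ge V_{K_*}(0)-C$. Iterating (14) therefore gives

$$e^{-L_N(\phi_N)}d\mathbf P\le Ce^{-V_{K_*}(0)}d\mathbf Q.$$

Iterating (15) shows that the normalizing constant of $\pi_N$ is at least $ce^{-V_{K_*}(0)}$. Hence $\pi_N\le C\mathbf Q$. If $\|\phi_K\|_\infty>r_K$, then $\|\xi_J\|_\infty>cK^\delta J^\alpha$ for some $J\le K$. Now apply (16), which also holds for the untilted components. ∎

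Let $K_0$ be the largest power of two not exceeding $N^{\epsilon/(8d)}$. Let $\pi_N'$ be $\pi_N$ conditioned on

$$\Omega_N=\{\|\phi_K\|_\infty\le r_K\text{ for }K_0\le K\le N\}.$$

By Proposition 4, $\|\pi_N'-\pi_N\|=O(N^{-\infty})$. In what follows, $\operatorname{Var}$ refers to $\mathbf P$, and limits as $N\to\infty$ are uniform in $M$.

**Proposition 5.** *If $A$ satisfies (10), there is a number $\kappa=\kappa(A,N,M)$ such that, uniformly for $|\theta|\le K_0^\delta$,*

$$\log\pi_N'\big[e^{-\theta(A-\kappa)}\big]=\tfrac12\theta^2\operatorname{Var}A(\phi_N)+o(1).$$

*Proof.* Iterating (15) gives

$$\mathbf E\big[e^{-S_N^{(k)}-\theta A};\Omega_N\big]=\mathbf E\big[e^{-V_{K_0}+o(1)};\|\phi_{K_0}\|_\infty\le r_{K_0}\big].$$

On the right, replace each $V_{K_0,ij}$ with $i\ge1$ by its Gaussian mean. By (3) and (11), the error in the exponent is $O(K_0^dN^{-\epsilon/4})=o(1)$. The terms with $i=1$ then give $\theta\kappa$, which defines $\kappa$.

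For $i\ge2$, (7) shows that the mean equals $\sum_{K_0\le J<N}\mathbf EB_{J,ij}(\phi_J)$. By (11) this is $O(N^{-\epsilon/4})$ unless $(i,j)=(2,0)$. In that case it is

$$-\tfrac12\operatorname{Var}A(\phi_N)+\tfrac12\operatorname{Var}(P_{K_0,N}A)(\phi_{K_0}),$$

and the last variance is also $O(N^{-\epsilon/4})$. These errors remain $o(1)$ after multiplication by $|\theta|^i\le K_0^{n\delta}$. Dividing by the case $\theta=0$ completes the proof. ∎

## 4. Swap acceptance rates

For $N<M$, let $\bar\pi_{2N}$ be the marginal of $\pi_{2N}$ at level $N$, and let $a_N=a(\bar\pi_{2N},\pi_N)$. Let $B=B_{N,k+1}$ be the term in (7) for the flow of $S_M$, and define

$$s_N^2=\lambda^{2k+2}\operatorname{Var}\Big(B(\phi_N)-\mu_N(B)\int\phi_N^2\Big).$$

This is the Gaussian variance of the first term that the coarse level omits.

**Proposition 6.** *One has $N^{d/2-(k+1)\epsilon}\lesssim s_N\lessapprox N^{d/2-(k+1)\epsilon}$ for large $N$. As $N\to\infty$, uniformly in $M>N$,*

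$$1-a_N=(1+o(1))\operatorname{erf}(s_N/2).$$

*If $D<D_k$, then $a_N\to1$. If $D=D_k$, then $a_N$ stays bounded away from 0 and 1. If $D>D_k$, then $a_N=O(N^{-\infty})$.*

*Proof.* The upper bound on $s_N$ follows from (4), (6) and (9). When $D=D_k$ it has no logarithm, because then $(d-2\alpha)/\epsilon=k+3/2$.

For the lower bound, consider the part of $B$ of top degree $\nu=2k+4$. It is $(-1)^k$ times a positive combination of trees with $k+1$ quartic vertices. Every line has a nonnegative Fourier transform, so the trees cannot cancel in the Fourier kernel $\hat B_\nu$.

One of these trees is a chain whose $k$ lines are all $\Gamma_{2N}$. Fix a unit vector $e$. Give the three legs at one end frequencies near $Ne$, those at the other end frequencies near $-Ne$, and the two legs of each interior vertex frequencies near $Ne$ and $-Ne$. Here "near" means within $cN$, for a small $c$. Every line then carries a frequency near $3Ne$, where $\hat\Gamma_{2N}\gtrsim N^{2\alpha-d}$. There are $\gtrsim N^{d(\nu-1)}$ such choices with sum zero, so

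$$\sum_{p_1+\dots+p_\nu=0}|\hat B_\nu(p)|^2\prod_i\hat\Gamma_N(p_i)\gtrsim N^{d(\nu-1)+(2\alpha-d)(2k+\nu)}=N^{d-2(k+1)\epsilon}. \tag{20}$$

Since $\hat\Gamma_N\le\hat G_N$, the left side is at most the variance of the component of $B(\phi_N)$ in the $\nu$th Wiener chaos. This gives the lower bound.

Let $\bar V_N$ be the truncated flow of $S^{(k)}_{2N}$ at level $N$, and put $\Lambda=\bar V_N-S^{(k)}_N$. By (7) and (8), $\Lambda$ vanishes through order $k$. Its coefficient of order $k+1$ is $R_NB-\mu_N(B)\int\phi^2$ plus a constant, and has mass zero. The remaining terms have seminorm $\lessapprox N^{d-(k+2)\epsilon}$. Consequently $A=\Lambda/s_N$, regarded as a fixed polynomial, satisfies (10). By (6), $\operatorname{Var}A(\phi_N)\to1$.

Put $X=A-\kappa$. By Proposition 5, the Laplace transform of $X$ under $\pi'_N$ converges at every real point to that of a standard normal variable.

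Let $\bar\pi'$ be the marginal of $\pi_{2N}$ conditioned on $\Omega_N$ and on $\|\phi_{2N}\|_\infty\le r_{2N}$. Proposition 4 and (1) give $a_N=a(\bar\pi',\pi'_N)+O(N^{-\infty})$. By (15),

$$\frac{d\bar\pi'}{d\pi'_N}=e^{-s_NX-\psi(1)+O(\eta_N)},\qquad\psi(t)=\log\pi'_N\big[e^{-ts_NX}\big].$$

Suppose that $D\le D_k$, so that $s_N$ is bounded. With $X'$ an independent copy of $X$,

$$1-a_N=\tfrac12e^{-\psi(1)}\,(\pi'_N\otimes\pi'_N)\big|e^{-s_NX}-e^{-s_NX'}\big|+O(\eta_N).$$

Here $\eta_N=o(s_N)$, and the integrand divided by $s_N$ is uniformly integrable. Passing to subsequences along which $s_N$ converges, one may replace $X,X'$ by standard normal variables at the cost of a factor $1+o(1)$. The resulting expression is the total variation distance between two standard planar Gaussians whose means are $\sqrt2s_N$ apart. This equals $\operatorname{erf}(s_N/2)$.

Suppose that $D>D_k$. Put $\theta=\frac12\min(K_0^\delta,s_N)$ and $t=\theta/s_N\le1/2$. Convexity gives $t\psi(1)\ge\frac12\psi(2t)$. By (1), the inequality $\min(1,x)\le x^t$, and Proposition 5,

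$$a(\bar\pi',\pi_N')\le2e^{\psi(t)-t\psi(1)}\le2e^{\psi(t)-\psi(2t)/2}=2e^{-(1/2+o(1))\theta^2}.$$

Since $\theta$ exceeds a positive power of $N$, $a_N=O(N^{-\infty})$. ∎

### 4.1. Arbitrary polynomial Hamiltonians

A better choice of coefficients does not repair the failure above $D_k$. In the next proposition $P$ is any polynomial in the variables of level $N$. It need not be local, even, or translation invariant, and it may depend on $N$ and $M$.

**Proposition 7.** *Let $D>D_k$, and let $\bar\pi$ be the exact marginal of $\pi_M$ at a level $N<M$. Let $q$ be a probability law proportional to $e^{-P}d\mathbf P$, possibly restricted to a measurable set, with $\deg P\le2k+3$. Then*

$$a(\bar\pi,q)\le1-\|\bar\pi-q\|\le CN^{-c},$$

*where $C$ and $c>0$ do not depend on $q$, $N$ or $M$.*

*Proof.* Let $N$ be large, and let $V_N$ be the truncated flow of $S_M$. Let $\pi'$ be the marginal at level $N$ of $\pi_M$ conditioned on $\|\phi_K\|_\infty\le r_K$ for $N/2\le K\le M$. By Proposition 4, $\|\pi'-\bar\pi\|=O(N^{-\infty})$. By (15), wherever both densities are positive,

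$$\log(q/\pi')=F+O(\eta_N),\qquad F=V_N(\phi_N)-P+\text{constant}.$$

Fix all components except $\xi_N$. By (15) and (16), its conditional law under $\pi'$ is at most $2Q$, where $Q=Q^1_{\phi_{N/2}}$.

It will be shown that $F$ has large norm in $L^2(Q)$, by the method of Bhattacharyya's variance bound [5]. Use coordinates $z$ in which $\xi_N$ is standard Gaussian, write $Q=e^{-\mathcal H}dz$, and let $|\cdot|$ be the Hilbert–Schmidt norm in these coordinates.

Suppose that a signed measure $H$ on $\mathbb T^\ell$, $\ell\ge2$, is dominated by a translation invariant measure of mass $w$. Its squared norm as a tensor is $\iint\prod_i\Gamma_N(x_i-y_i)H(dx)H(dy)$. Integrate one factor and bound the others by their supremum. Do the same after contracting one index with a field $h$, using $2|h(x_1)h(y_1)|\le h(x_1)^2+h(y_1)^2$ and $\|h\|_2^2\lesssim N^{2\alpha-d}|h|^2$. The results are

$$|H|\lesssim wN^{\ell\alpha-d/2},\qquad|H[h]|\lesssim wN^{\ell\alpha-d}|h|. \tag{21}$$

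By (12) and the chain rule, $\nabla^\ell L_N$ is such a measure at every field, with $w\lesssim N^{(4-\ell)\alpha+C\delta}$. Hence $|\nabla^\ell\mathcal H[h]|\le2|h|$ for $2\le\ell\le\nu+1$.

For tensor fields $u$, let $\nabla^*u=\sum_a(\partial_a\mathcal H-\partial_a)u_a$ be the adjoint of $\nabla$ in $L^2(Q)$. Then

$$\partial_b\nabla^*u=\nabla^*\partial_bu+\sum_a(\partial_{ab}\mathcal H)u_a,\qquad Q|\nabla^*u|^2\le Q|\nabla u|^2+2Q|u|^2.$$

The inequality follows from the identity by integration by parts. Differentiating the identity repeatedly shows that $\nabla^*$ maps the Sobolev space $H^{s+1}(Q)$ to $H^s(Q)$ for $s<\nu$, with norm bounded independently of the dimension.

Let $\Theta=\lambda^{k+1}\nabla^\nu V^M_{N,k+1}$, a constant tensor. All trees in it have the same sign, so (20) gives $|\Theta|\gtrsim N^{d/2-(k+1)\epsilon}$. The function $Z=(\nabla^*)^\nu\Theta$ satisfies $\|Z\|_{L^2(Q)}\lesssim|\Theta|$, and

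$$Q[FZ]=\langle Q[\nabla^\nu F],\Theta\rangle=(1+o(1))|\Theta|^2.$$

Indeed, $\nabla^\nu$ annihilates $P$ and the terms of order at most $k$. By (9), (16) and (21), the terms of order at least $k+2$ contribute a tensor of norm $O(N^{d/2-(k+2)\epsilon+C\delta})$. Thus $\|F\|_{L^2(Q)}\gtrsim|\Theta|\gtrsim N^c$.

The Carbery–Wright inequality [8] states that, for a log-concave probability law $Q$ in any dimension and a polynomial $F$ of degree at most $b$,

$$Q(|F|\le u)\le C_b\big(u/\|F\|_{L^2(Q)}\big)^{1/b}.$$

Apply it with $b=2n+2$ and $u=2\log N$, and average over the fixed components. The set where $N^{-1}\le q/\pi'\le N$ then has $\pi'$-measure $O(N^{-c})$, with a smaller $c$. Outside that set, $\min(q,\pi')$ has integral at most $2/N$. ∎

### 4.2. Decorrelation

Below the threshold the rejection rates are summable over the levels. Let the coarsest level be $K$, and let $\tau$ be a transition kernel preserving $\pi_K$. A *sweep* applies $\tau$ and then attempts the swaps between $N$ and $2N$ for $N=K,2K,\dots,M/2$, in that order. It preserves $\Pi=\pi_K\otimes\dots\otimes\pi_M$ [19, Proposition 1].

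**Proposition 8.** *Let $D<D_k$. If $Y$ has law $\Pi$ and $Z_M$ is the state at level $M$ after one sweep from $Y$, then, uniformly in $M$ as $K\to\infty$,*

$$\|\operatorname{Law}(Y,Z_M)-\Pi\otimes\pi_M\|\le\int\|\tau(x,\cdot)-\pi_K\|\,\pi_K(dx)+K^{d/2-(k+1)\epsilon+o(1)}.$$

*Proof.* For $N<M$, let $Z_N$ be the state at level $N$ just before it is offered to level $2N$. Let $\beta_N=\|\operatorname{Law}(Y,Z_N)-\Pi\otimes\pi_N\|$. Then $\beta_K$ is the integral above.

The proposed state at level $2N$ extends $Z_N$ by a fresh conditional sample. Jointly with $Y$, it is within $\beta_N+\|\bar\pi_{2N}-\pi_N\|$ of $\Pi\otimes\pi_{2N}$. The chain is in equilibrium, so the proposal is rejected with probability $1-a_N$. By (1), $\beta_{2N}\le\beta_N+2(1-a_N)$. Now sum over $N$, using Proposition 6. ∎

## 5. Conclusion

Using the same model at each resolution succeeds well beyond $D=8/3$, where the target ceases to have a Gaussian density in the limit, but it fails above $D=16/5$. A Hamiltonian of degree $2k+2$ can sustain swaps with the target precisely when $D\le4-4/(2k+3)$. A finite degree therefore suffices in every subcritical dimension considered, and the degree required diverges as $D\to4$.

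These results concern a fixed volume and a decomposition whose Gaussian parts are exactly consistent between levels. The negative results apply to every reversible implementation of the swap, including the multiple sample algorithms of [19]. The positive results concern the swap with exact conditional resampling, whose computational cost has not been estimated here.
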